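# Polynomially Many Observations Give Tight Robustness Guarantees for Every Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) posterior certifies robustness around a test point when it assigns small probability to the existence of an adversarial example. We ask how much data makes such a certificate tight. Robust functions are often exponentially rare under the prior, so a useful answer may fail only with exponentially small probability. We analyse a counterexample-guided loop that draws a function from the posterior, finds its worst perturbation, and labels that input. For every continuous GP, $k^{C/\rho}\epsilon^{-C/\rho^2}$ noise-free rounds give a certificate of confidence $1-\epsilon$ that is within a factor $1+\rho$ of the true worst-case change, except with probability $e^{-k}$. The constant $C$ does not depend on the kernel, the mean, the neighbourhood or the dimension, and the order $1/\rho$ of the exponent is optimal. The proof rests on a new inequality: the maximum of any GP has a doubly exponential lower tail whenever independent samples attain their maxima at nearly uncorrelated points.

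## Introduction

Bayesian models are attractive in safety-critical applications because their uncertainty can be turned into formal guarantees. For Gaussian processes, Cardelli et al. (2019) proposed to bound the posterior probability that some point in a neighbourhood $T$ of a test point $x^*$ changes the output by more than $\delta$. They obtained such bounds from the Borell-TIS inequality and Dudley's entropy integral.

A guarantee of this kind is sound for the Bayesian model, whatever the training set. Its usefulness is a separate matter. The unknown function may be robust while the posterior still considers adversarial examples almost certain. A better bound on the posterior probability cannot repair this, and more data is needed.

In this paper we bound the amount of data required. Suppose that the $\delta$-robust functions have prior probability $e^{-k}$. We show that almost all of them are certified at level $(1+\rho)\delta$ after a number of observations polynomial in $k$. We assume nothing about the GP beyond continuity. The observations are adversarial examples of posterior samples, so the procedure is Thompson sampling (Thompson 1933) applied to the attacker's objective.

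The usual way to analyse such a procedure is to show that the posterior variance becomes small on all of $T$. This can take exponentially many observations, and so can locating the worst input. We rely instead on a dichotomy. If the worst inputs of two independent posterior samples are correlated, then labelling one of them reduces the uncertainty about the worst-case change. If they are nearly uncorrelated, then the worst-case change is already far more predictable than the Borell-TIS inequality indicates. The second statement is the main technical result.

Our contributions are the following.

- We prove a doubly exponential lower tail for the maximum of an arbitrary GP whose maximiser is delocalised (Theorem 1).
- We deduce that polynomially many observations give tight guarantees of probabilistic safety and invariance (Theorems 2 and 3), with an exponent of optimal order (Theorem 4).
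- We show that, for every Lipschitz kernel metric, a number of observations polynomial in the input dimension determines the worst-case change up to any fixed fraction of the largest pointwise standard deviation (Theorem 5).

**Why exponentially small failure probabilities?** A tightness result that holds with probability $0.99$ under the prior may exclude every function we wish to certify.

**Example 1.** Cardelli et al. (2019) consider ten independent outputs, each safe with probability $0.85$. With $784$ such outputs, all are safe with probability $0.85^{784}\approx e^{-127}$. A statement that may fail with probability larger than this says nothing about safe functions.

### Related Work

Bounds on the robustness of a given GP are developed by Cardelli et al. (2019), De Palma, Kiani and Lloyd (2021) and Patane et al. (2022). Analyses of GP optimisation, including Thompson sampling, depend on the information gain of the kernel (Srinivas et al. 2010; Russo and Van Roy 2014), which can be exponential in the dimension. Uniform learning of ReLU networks also needs exponentially many samples (Berner, Grohs and Voigtlaender 2023).

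De et al. (2024) and Nadimpalli (2026) approximate any Gaussian supremum, in mean or mean square, by a shifted maximum over a number of points that depends only on the relative error. This corresponds to constant $k$ in our setting. Their idea of replacing the fine scales by constants is used in Lemma 1. Small ball probabilities of symmetric sets are related to finite-rank approximation by Li and Linde (1999); see Mourtada (2026) for recent work on these probabilities.

The closest predecessor of Theorem 1 is due to Paouris, Tikhomirov and Valettas (2022). They prove doubly exponential lower tails for unconditional norms in certain positions, and for general norms after a specially chosen linear change of variables. Their proofs use the coordinatewise inequality of Talagrand (1994). A posterior has no preferred coordinates, and we cannot choose its covariance. Chatterjee (2014) and Ding, Eldan and Zhai (2015) show that unusually strong concentration of the maximum forces many nearly orthogonal near-maximisers. Our inequality goes from orthogonality to concentration.

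Three further ideas are borrowed. Querying until no influential variable remains is the scheme of decision-tree regularity lemmas (Diakonikolas et al. 2010). Supermartingales of posterior uncertainty are used in sequential design by Bect, Bachoc and Ginsbourger (2019). Lemma 2 adapts the method of Gross (1975) to matrix entropies (Lieb 1973; Chen and Tropp 2014).

## Problem Formulation

Let $T\subset\mathbb R^m$ be compact, let $x^*\in T$, and let $\mathbf z$ be a GP on $T$ with values in $\mathbb R^n$ and continuous paths. Its mean is arbitrary, so $\mathbf z$ may itself be the posterior from earlier training. For a compact set $\Theta\subset\mathbb R^n$ put

$$Y(\alpha)=\langle b,\mathbf z(x^*)-\mathbf z(x)\rangle,\qquad \alpha=(x,b)\in\mathcal A:=T\times\Theta,\qquad S=\max_{\alpha\in\mathcal A}Y(\alpha).$$

Thus $S$ is the true worst-case change. For a dataset $\mathcal D$, write $\phi(\delta\mid\mathcal D)=P(S>\delta\mid\mathcal D)$. If $\Theta$ consists of one coordinate vector, this is the safety measure $\phi_1$ of Cardelli et al. (2019). If $\Theta$ is the dual unit ball of a norm on $\mathbb R^n$, it is their invariance measure $\phi_2$.

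We also need the quantities

$$\bar S(\mathcal D)=\mathbb E[S\mid\mathcal D],\qquad \xi(\mathcal D)=\max_\alpha\operatorname{Var}(Y(\alpha)\mid\mathcal D),$$

$$W(\mathcal D)=\mathbb E\Big[\max_\alpha\big(Y(\alpha)-\mathbb E[Y(\alpha)\mid\mathcal D]\big)\,\Big|\,\mathcal D\Big].$$

The last is the quantity that Dudley's integral bounds. A subscript $0$ denotes the value under the prior, and we exclude the deterministic case $W_0=0$.

A label at $x$ is $\mathbf z(x)$ plus independent centred Gaussian noise, whose inner product with any $b\in\Theta$ has variance at most $\tau^2$. The case $\tau=0$ is allowed.

Fix $\rho\in(0,1]$, $\epsilon\in(0,1/2]$ and $k\ge2$. A *certification procedure* labels inputs sequentially, stops with a dataset $\mathcal D$, and returns a level $\hat\delta$ such that $\phi(\hat\delta\mid\mathcal D)\le\epsilon$. Probabilities below are over $\mathbf z$, the noise and the random choices of the procedure.

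**Problem 1 (Tight Probabilistic Safety).** For $\phi_1$, how many labels suffice to obtain $\hat\delta\le S+\rho W_0$ with probability at least $1-e^{-k}$?

The error is additive because a one-sided change can be zero. For invariance we ask for a relative error.

**Problem 2 (Tight Probabilistic Invariance).** For $\phi_2$, how many labels suffice to obtain $\hat\delta\le(1+\rho)S$ with probability at least $1-e^{-k}$?

**Example 2.** Let $\mathbf z(x^*)=0$, and let $\mathbf z$ take independent standard normal values at $M$ other points. In Problem 1 we have $W_0^2\le2\ln(M+1)$, and $\xi=1$ until every point is labelled. Up to that time, the Borell-TIS bound for a deviation of $\rho W_0$ is at least $(M+1)^{-\rho^2}$. An argument based on variance can therefore need about $e^{k/\rho^2}$ labels to reach $e^{-k}$.

The true lower tail in this example is much smaller, because the maximum has many independent chances to be large. We show next that every GP reaches a similar state after polynomially many observations.

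## Theoretical Results

Throughout, $C$ denotes a positive universal constant that may change between occurrences.

Let $\hat\alpha$ and $\alpha'$ be the maximisers of two independent posterior samples of $Y$, with ties broken by a fixed measurable rule. Let $\bar\Sigma$ be the posterior covariance function of $Y$. We define the *overlap*

$$\omega(\mathcal D)=\mathbb E\big[\bar\Sigma(\hat\alpha,\alpha')^2\mid\mathcal D\big].$$

**Theorem 1.** *There is a universal constant $C_0\ge2$ with the following property. Let $w>0$, $\rho\in(0,1]$ and $\Lambda\ge\rho^{-2}$. If $W(\mathcal D)\le w$ and $\omega(\mathcal D)\le e^{-2\Lambda}w^4$, then*

$$P\big(S\le\bar S(\mathcal D)-C_0\rho w\mid\mathcal D\big)\le\exp\big(-e^{\rho\Lambda/2}\big),\tag{1}$$

$$P\big(S>\bar S(\mathcal D)+C_0\rho w\mid\mathcal D\big)\le C_0e^{-\rho^2\Lambda/2}.\tag{2}$$

*Proof (sketch).* We replace $S$ by a soft maximum $f$ whose Hessian has bounded expected trace and a very small mean. We reveal the underlying Gaussian vector along a Brownian motion and follow the conditional expectation of this Hessian. The key step shows that, until nearly the end, almost all of its trace lies on small eigenvalues.

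On the other hand, the displacement needed to project onto a convex set of measure $e^{-k}$ has squared length $O(k)$. Its conditional Jacobian is therefore large in only about $k$ directions, which carry little of the Hessian. Hence the projection barely lowers $f$, and sublevel sets well below the mean have measure less than $e^{-k}$. ∎

Complete proofs of all the theorems are in the Supplementary Materials. The proof of Theorem 1 applies to any continuous GP on a compact metric space that vanishes at one index.

We now describe the procedure. A **round** draws a function from the current posterior, computes its maximiser $\alpha'=(x',b')$, and adds labels at $x'$ and $x^*$ to $\mathcal D$. A **phase at scale $w$** performs rounds until $\omega(\mathcal D)\le e^{-2\Lambda}w^4$. We take

$$\Lambda=C_1\big(\rho^{-1}\ln k+\rho^{-2}\ln(1/\epsilon)\big),$$

where $C_1$ is a sufficiently large universal constant.

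**Theorem 2.** *In Problem 1, run one phase at scale $w=W_0$ and return $\hat\delta=\bar S(\mathcal D)+\rho w/8$. The procedure stops almost surely, and $\phi_1(\hat\delta\mid\mathcal D)\le\epsilon$. With probability at least $1-e^{-k}$, we have $\hat\delta\le S+\rho W_0$ and the number of rounds is at most*

$$(1+\tau/W_0)^4\,k^{C/\rho}\,\epsilon^{-C/\rho^2}.$$

**Theorem 3.** *In Problem 2, run phases at the successive scales $w=\bar S_0,\bar S_0/2,\bar S_0/4,\dots$ until one ends with $\bar S(\mathcal D)\ge w/2$. Return $\hat\delta=\bar S(\mathcal D)+\rho w/8$. The procedure stops almost surely, and $\phi_2(\hat\delta\mid\mathcal D)\le\epsilon$. With probability at least $1-e^{-k}$, we have $\hat\delta\le(1+\rho)S$ and the number of rounds is at most*

$$(1+\tau/S)^4\,k^{C/\rho}\,\epsilon^{-C/\rho^2}.$$

For noise-free labels, neither bound depends on the GP or on $T$.

Theorem 3 gives the statement announced in the introduction. Let $\delta$ be any level with $P(S\le\delta)\ge e^{-k/2}$. Conditionally on $S\le\delta$, the procedure certifies level $(1+\rho)\delta$ within the stated number of rounds with probability at least $1-e^{-k/2}$. It does not need to know $\delta$, and its posterior is never told that the function is robust.

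The exponent of $k$ can be improved by at most a constant factor.

**Theorem 4.** *Fix $\rho\in(0,1)$. For every sufficiently large $N$ there is a GP with noise-free labels such that, in either problem and for any certification procedure, the following event has probability greater than $\exp(-N^{2\rho})$: the procedure labels more than $N$ inputs or misses the required accuracy.*

Thus, for large $k$, failure probability $e^{-k}$ requires at least $k^{1/(2\rho)}$ labels in the worst case.

### Absolute Accuracy

In high dimension, $W_0$ is typically much larger than the pointwise standard deviation $\sqrt{\xi_0}$. The same rounds also determine $S$ on this finer scale.

**Theorem 5.** *Let $\mathcal D_N$ be the dataset after $N\ge3$ rounds, and let $\kappa=2+(W_0+\tau)/\sqrt{\xi_0}$. Then*

$$\mathbb E\big(S-\bar S(\mathcal D_N)\big)^2\le C\,\xi_0\,\frac{\ln(\kappa\ln N)}{\ln N}.$$

**Example 3.** Consider $\phi_1$ with $\tau=0$ in the setting of Cardelli et al. (2019). The set $T$ is a hyper-cube of side $D$, and the canonical pseudo-metric is $K_{x^*}$-Lipschitz. Dudley's integral gives

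$$\kappa^2\le Cm\ln\big(2+\sqrt m\,K_{x^*}D/\sqrt{\xi_0}\big).$$

By Theorem 5, $(\kappa/\rho)^{C/\rho^2}$ rounds give root mean square error at most $\rho\sqrt{\xi_0}$. For fixed $\rho$ this is polynomial in $m$, even if $K_{x^*}D/\sqrt{\xi_0}$ is exponential in $m$.

### Computational Complexity

Our theorems count observations. Each round also requires the global maximum of a posterior sample, and the stopping rules use the posterior expectations $\omega$ and $\bar S$. These computations need no labels, but we do not claim that they take polynomial time. We have not optimised the universal constants.

## Conclusion

We showed that labelling the adversarial examples of posterior samples makes Bayesian robustness guarantees tight after polynomially many observations. This holds for every continuous GP, and it covers classes of functions that are exponentially rare under the prior. The reason is that a Gaussian maximum either has an informative observation or has a doubly exponential lower tail. Soundness remains relative to the prior. The optimal dependence on $\epsilon$ is left open.

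## Supplementary Materials

We first fix notation and state the published results that we use. We then prove the theorems in order.

### Preliminaries

While $\mathcal D$ is fixed, we omit it from the notation. Write $Y(\alpha)=\mathbb EY(\alpha)+\langle v(\alpha),G\rangle$, where $G$ is an isonormal Gaussian process on a separable Hilbert space. Put $d(\alpha,\alpha')=|v(\alpha)-v(\alpha')|$ and $\hat v=v(\hat\alpha)$.

Since $v$ vanishes at some index, $W\ge\mathbb E\langle v(\alpha),G\rangle_+=|v(\alpha)|/\sqrt{2\pi}$ for every $\alpha$. Also, $\omega$ is the squared Hilbert-Schmidt norm of $\mathbb E\,\hat v\hat v^\top$. Hence

$$\sqrt\xi\le3W,\qquad \mathbb E\,\hat v\hat v^\top\preceq\sqrt\omega\,I.\tag{3}$$

Adding data does not increase $\xi$ or $W$. Indeed, the earlier centred process is distributed as the later one plus an independent centred process.

We use the following facts.

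- **(F1) Borell-TIS and Poincaré** (Adler and Taylor 2007; Chatterjee 2014). If $Z$ is the supremum of a bounded separable GP with variances at most $s^2$, then $P(\pm(Z-\mathbb EZ)\ge u)\le e^{-u^2/2s^2}$ for $u>0$, and $\operatorname{Var}Z\le s^2$.
- **(F2) Sudakov minoration** (Talagrand 2014). For $r>0$, the set $\mathcal A$ has a partition into at most $\exp(CW^2/r^2)$ Borel cells of $d$-diameter at most $r$.
- **(F3) Majorizing measures** (Talagrand 2014). There are sets $\mathcal A_j\subset\mathcal A$ with $|\mathcal A_j|\le2^{2^j}$ and $\sum_{j\ge0}2^{j/2}d(\alpha,\mathcal A_j)\le CW$ for all $\alpha$.
- **(F4) Transportation** (Talagrand 1996). For a standard Gaussian vector $G$ in $\mathbb R^M$ and a closed set $\mathcal K$, we have $\mathbb E\operatorname{dist}(G,\mathcal K)^2\le-2\ln P(G\in\mathcal K)$.
- **(F5) $L_1$ Poincaré** (Pisier 1986). For Lipschitz $F:\mathbb R^M\to\mathbb R$, we have $\mathbb E|F(G)-\mathbb EF(G)|\le\sqrt{\pi/2}\,\mathbb E|\nabla F(G)|$.
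- **(F6) Hypercontractivity** (Janson 1997). A Gaussian polynomial $F$ of degree at most $j$ satisfies $\|F\|_r\le(r-1)^{j/2}\|F\|_2$ for $r\ge2$.
- **(F7) Joint convexity** (Lieb 1973). The function $\mathcal Q(U,X)=\int_0^\infty\operatorname{tr}[X(U+s)^{-1}X(U+s)^{-1}]\,ds$ is jointly convex in $U\succ0$ and symmetric $X$. It is the second derivative of $\operatorname{tr}U\ln U$ in the direction $X$.

A *soft maximum* is a function on $\mathbb R^M$ of the form

$$f(y)=\beta^{-1}\ln\sum_c e^{\beta(\langle u_c,y\rangle+a_c)},$$

with finitely many terms. Let $p_c(y)$ be the terms of the sum, normalised to add up to one. Then

$$\nabla f=\sum_cp_cu_c,\qquad\nabla^2f=\frac\beta2\sum_{c,c'}p_cp_{c'}(u_c-u_{c'})(u_c-u_{c'})^\top\preceq\beta\sum_cp_cu_cu_c^\top.\tag{4}$$

Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}\nabla^2f(G)=\mathbb E\langle\nabla f(G),G\rangle\le\mathbb E\max_c\langle u_c,G\rangle.\tag{5}$$

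### Proof of Theorem 1

The first lemma replaces $S$ by a soft maximum that inherits its delocalisation.

**Lemma 1.** *Suppose that $W\le1$ and $\mathbb E\,\hat v\hat v^\top\preceq\eta I$, with $\eta>0$. For $k\ge1$ and $\rho\in(0,1]$ there is a soft maximum $f$ of finitely many coordinates of $G$, with $|u_c|\le3$ and $2k/\rho\le\beta\le ke^{C/\rho}$, such that:*

- *(a) $P(f(G)>S)\le e^{-k}$;*
- *(b) $\mathbb Ef(G)\ge\mathbb ES-C\rho$;*
- *(c) $\mathbb E\sum_cp_c(G)u_cu_c^\top\preceq2\eta I$;*
- *(d) $\mathbb E\operatorname{tr}\nabla^2f(G)\le1$.*

*Proof.* **Cells.** Consider the first $\lceil1/\rho\rceil$ integers $j$ with $2^j\ge\max(k,4/\rho)$. By (F3), one of them satisfies $2^{j/2}\,\mathbb E\,d(\hat\alpha,\mathcal A_j)\le C\rho$. Put $K=2^j$ and $\beta=2K/\rho$, which lies in the stated range.

Assign to each $\alpha$ a nearest point of $\mathcal A_j$, together with the least positive multiple $r$ of $\rho/\sqrt K$ that is at least $d(\alpha,\mathcal A_j)$. Since $d\le6$, this partitions $\mathcal A$ into at most $2^K\cdot7\sqrt K/\rho\le e^{2K}$ cells. A cell $c$ has radius $r_c\le7$ and diameter at most $2r_c$. The cell $\hat c$ containing $\hat\alpha$ satisfies

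$$\sqrt K\,\mathbb E\,r_{\hat c}\le C\rho.$$

Discard the cells with $P(\hat c=c)=0$, and set $u_c=\mathbb E[\hat v\mid\hat c=c]$. This vector lies in the closed convex hull of $v(c)$. Hence $|u_c|\le3$, and $|v(\alpha)-u_c|\le2r_c$ for $\alpha\in c$. Moreover $\mathbb E\max_c\langle u_c,G\rangle\le1$, so (5) gives (d) for any choice of shifts. Jensen's inequality gives $\mathbb E\,u_{\hat c}u_{\hat c}^\top\preceq\eta I$.

**Shifts.** Define

$$Z_c=\sup_{\alpha\in c}\big(Y(\alpha)-\langle u_c,G\rangle\big),\qquad\zeta=\Big(\max_c\frac{|Z_c-\mathbb EZ_c|}{2r_c}-3\sqrt K\Big)_+.$$

By (F1), $P(\zeta>s)\le2e^{-5K/2-s^2/2}$ for $s\ge0$. As $K\ge4/\rho$, this gives $P(\zeta>0)\le e^{-2K}$ and $14\,\mathbb E\zeta\le\rho$. Put

$$\ell_c(y)=\langle u_c,y\rangle+\mathbb EZ_c-6r_c\sqrt K-\rho.$$

We have $\langle u_c,G\rangle+Z_c\le S$ for all $c$, with equality at $\hat c$. Therefore

$$\max_c\ell_c(G)+\rho\le S+14\zeta,\qquad\ell_{\hat c}(G)\ge S-12r_{\hat c}\sqrt K-14\zeta-\rho.\tag{6}$$

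**Penalty.** Identify a finite-dimensional subspace containing the $u_c$ with $\mathbb R^M$. For a matrix $Q\succeq0$ let

$$f_Q(y)=\beta^{-1}\ln\sum_c\exp\big(\beta(\ell_c(y)-u_c^\top Qu_c)\big).$$

Then $f_Q\le\max_c\ell_c+2K/\beta=\max_c\ell_c+\rho$. By (6), every $f_Q$ satisfies (a), and $\mathbb Ef_Q(G)\le\mathbb ES+\rho$. Keeping only the term $\hat c$ and using (6) again gives

$$\mathbb Ef_Q(G)\ge\mathbb ES-C\rho-\eta\operatorname{tr}Q.\tag{7}$$

Thus $\mathbb Ef_Q(G)+2\eta\operatorname{tr}Q$ is coercive and attains its minimum over $Q\succeq0$. Let $Q$ be a minimiser and set $f=f_Q$. Comparison with the zero matrix gives $\eta\operatorname{tr}Q\le C\rho$, and (7) then gives (b). For a unit vector $\theta$, the derivative of the objective in the direction $\theta\theta^\top$ is $2\eta-\mathbb E\sum_cp_c\langle u_c,\theta\rangle^2$. It is nonnegative, which is (c). ∎

The next lemma is the key step. From now on, $B_t$ is a standard Brownian motion in $\mathbb R^M$.

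**Lemma 2.** *Let $A(y)=\sum_lh_l(y)P_l$ be a finite sum with constant matrices $P_l\succeq0$. Suppose that the $h_l$ are positive, smooth and bounded, with bounded derivatives, and that $|\nabla\ln h_l|\le L$, where $L\ge e$. Assume $A\preceq I$ and $\mathbb EA(B_1)\preceq e^{-\Lambda}I$, with $\Lambda>0$. Put $A_t=\mathbb E[A(B_1)\mid B_t]$ and $q=1/(2\ln L)$. Then, for $0\le t\le1$,*

$$\mathbb E\operatorname{tr}A_t^{1+q}\le5\,(\operatorname{tr}A_0)\exp\Big(-\frac{(1-t)\Lambda}{9\ln L}\Big).$$

*Proof.* The function $(1-s)A+se^{-\Lambda}I$ satisfies the same hypotheses for $0<s<1$. Letting $s\to0$ at the end, we may assume that $A$ is uniformly positive definite. This justifies the differentiations below.

Write $p=1+q\le3/2$ and $\Phi(t)=\mathbb E\operatorname{tr}A_t^p$. We have $A_t=H_t(B_t)$, where $H_t$ is a Gaussian average of translates of $A$. So $H_t$ has the same form as $A$, with weights that still satisfy $|\nabla h_l|\le Lh_l$.

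Fix $t$ and write $H=H_t$. Let $(\lambda_i,e_i)$ be the eigenpairs of $H(B_t)$, and put

$$\chi_{ij}=\sum_{s=1}^M\big(e_i^\top\partial_sH(B_t)\,e_j\big)^2.$$

Divided differences at equal eigenvalues are understood as limits.

**Step 1: distant eigenvalues interact weakly.** For each coordinate $s$,

$$\sum_l\begin{pmatrix}h_l&\partial_sh_l\\ \partial_sh_l&(\partial_sh_l)^2/h_l\end{pmatrix}\otimes P_l\succeq0.$$

Taking Schur complements and summing over $s$ gives $\sum_s\partial_sH\,H^{-1}\partial_sH\preceq L^2H$. The diagonal entries of this inequality are

$$\sum_j\chi_{ij}/\lambda_j\le L^2\lambda_i.\tag{8}$$

**Step 2: entropy.** Itô's formula and the divided-difference formula for derivatives of matrix functions give

$$\Phi'(t)=\frac p2\,\mathbb E\sum_{i,j}\chi_{ij}\frac{\lambda_i^q-\lambda_j^q}{\lambda_i-\lambda_j}.\tag{9}$$

Let $U=H^p$, evaluated at $B_t$, and set

$$\mathrm{Ent}=\mathbb E\operatorname{tr}(U\ln U)-\operatorname{tr}(\mathbb EU\ln\mathbb EU).$$

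Apply Itô's formula to the martingale $\mathbb E[U\mid B_r]$, $r\le t$. Then (F7) and Jensen's inequality give

$$\mathrm{Ent}=\frac12\int_0^t\sum_s\mathbb E\,\mathcal Q\big(\mathbb E[U\mid B_r],\mathbb E[\partial_sU\mid B_r]\big)\,dr\le\frac{\mathcal E}2,\tag{10}$$

where

$$\mathcal E=\sum_s\mathbb E\,\mathcal Q(U,\partial_sU)=p\,\mathbb E\sum_{i,j}\chi_{ij}\,\frac{\lambda_i^p-\lambda_j^p}{\lambda_i-\lambda_j}\cdot\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}.$$

**Step 3: comparing $\mathcal E$ with $\Phi'$.** Take $\lambda_i\ge\lambda_j$ and put $r=\ln(\lambda_i/\lambda_j)$. The coefficient of $\chi_{ij}$ in $q\mathcal E$ is at most

$$p^2\lambda_i^q\,\frac{qr}{\lambda_i-\lambda_j}.$$

If $qr\le1$, then $qr\le2(1-e^{-qr})$. The coefficient is then at most $4p\le6$ times the corresponding one in (9).

If $qr>1$, then $qr/(e^r-1)\le1/(L^2-1)\le2/L^2$. The coefficient is then at most $2p^2L^{-2}\lambda_i^q/\lambda_j$. By (8), these pairs, counted in both orders, contribute at most $4p^2\Phi\le9\Phi$. Hence

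$$q\mathcal E\le6\Phi'+9\Phi.\tag{11}$$

**Step 4: a differential inequality.** Let $F=\ln(\Phi/\operatorname{tr}A_0)$. Since $A_t\preceq I$, we have $F\le0$ and $\mathbb EU\preceq A_0\preceq e^{-\Lambda}I$. In particular, $-\operatorname{tr}(\mathbb EU\ln\mathbb EU)\ge\Lambda\Phi$.

The weights $\lambda_i/\operatorname{tr}A_0$ have total expectation one. Jensen's inequality for $u\ln u$, applied to $u=\lambda_i^q$ with these weights, gives $\mathbb E\operatorname{tr}(U\ln U)\ge(p/q)\Phi F$. Combining these two bounds with (10) and (11), we obtain

$$pF+q\Lambda\le3F'+9/2.$$

As $F\le0$ and $p\le3/2$, it follows that $F'\ge(F+a)/2$, where $a=2q\Lambda/3-3$. Thus $(F+a)e^{-t/2}$ is nondecreasing. Since $F(1)\le0$,

$$F(t)\le-a\big(1-e^{-(1-t)/2}\big)\le\frac32-\frac29\,q\Lambda(1-t).$$

Here we used $(1-t)/3\le1-e^{-(1-t)/2}\le1/2$. This proves the lemma. ∎

**Lemma 3.** *Let $f$ be given by Lemma 1 with $\eta=e^{-\Lambda}$, where $\Lambda>0$. If $P(f(G)\le\delta)\ge e^{-k}$, then*

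$$\mathbb Ef(G)-\delta\le2\sqrt{k\eta}+\rho+C\,\frac{\ln(12\beta)}\Lambda.$$

*Proof.* Let $\Pi$ be the Euclidean projection onto the closed convex set $\{f\le\delta\}$, and put $V(y)=y-\Pi(y)$. The map $V$ is 1-Lipschitz, and $\mathbb E|V(G)|^2\le2k$ by (F4). By convexity, $f(y)-\delta\le\langle\nabla f(y),V(y)\rangle$.

Realise $G$ as $B_1$. Put $X_t=\mathbb E[\nabla^2f(B_1)\mid B_t]$ and $R_t=\mathbb E[DV(B_1)\mid B_t]$. The Clark-Ocone formula and the Itô isometry give

$$\mathbb Ef-\delta\le\langle\mathbb E\nabla f,\mathbb EV\rangle+\int_0^1\mathbb E\operatorname{tr}(X_tR_t^\top)\,dt.\tag{12}$$

We also have $\|R_t\|_{\rm op}\le1$ and $\int_0^1\mathbb E\|R_t\|_{\rm HS}^2\,dt\le2k$.

By (c), $|\mathbb E\nabla f|^2\le2\eta$. So the first term in (12) is at most $2\sqrt{k\eta}$.

Split $X_t=X_t^{\le}+X_t^{>}$ according to whether an eigenvalue is at most $\beta^{-2}$. By (d), $\mathbb E\|X_t^\le\|_{\rm HS}^2\le\beta^{-2}$. By Cauchy-Schwarz, this part contributes at most $\sqrt{2k}/\beta\le\rho$ to (12).

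The other part contributes at most $\int_0^1\mathbb E\operatorname{tr}X_t^>\,dt$. We have $|\nabla\ln p_c|=\beta|u_c-\nabla f|\le6\beta$. By (4) and (c), Lemma 2 therefore applies to $A=\nabla^2f/(9\beta)$, with weights $p_cp_{c'}$ and $L=12\beta$. Moreover $9\beta\operatorname{tr}A_0\le1$ and $(9\beta^3)^q\le L^{3q}=e^{3/2}$. Hence

$$\mathbb E\operatorname{tr}X_t^>\le9\beta\,(9\beta^3)^q\,\mathbb E\operatorname{tr}A_t^{1+q}\le5e^{3/2}\exp\Big(-\frac{(1-t)\Lambda}{9\ln L}\Big).$$

Integrating over $t$ completes the proof. ∎

**Proof of (1).** Rescale so that $w=1$. By (3), Lemma 1 applies with $\eta=e^{-\Lambda}$. Take $k=2e^{\rho\Lambda/2}$. Since $\Lambda\ge\rho^{-2}$,

$$2\sqrt{k\eta}\le3e^{-\Lambda/4}\le C\rho,\qquad\frac{\ln(12\beta)}\Lambda\le\frac\rho2+\frac C{\rho\Lambda}\le C\rho.$$

Lemma 3 and (b) show that $P(f(G)\le\mathbb ES-C_0\rho)<e^{-k}$ when $C_0$ is large enough. By (a),

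$$P(S\le\mathbb ES-C_0\rho)\le2e^{-k}\le\exp(-e^{\rho\Lambda/2}).$$

**Proof of (2).** Again let $w=1$. By (F2), for $r^2=C/\Lambda$ there is a partition into at most $e^{\Lambda/2}$ cells of diameter at most $r$. Two vectors from the same cell, both longer than $r$, have inner product at least $r^2/2$. Cauchy-Schwarz over the cells gives

$$e^{-2\Lambda}\ge\omega\ge\frac{r^4}4\,e^{-\Lambda/2}\,P(|\hat v|>r)^2.$$

Thus $P(|\hat v|>r)\le C\Lambda e^{-3\Lambda/4}\le Ce^{-\Lambda/2}$.

Outside this event, $S$ equals the maximum $S'$ of $Y$ over the nonempty set $\{\alpha:|v(\alpha)|\le r\}$. We have $\mathbb ES'\le\mathbb ES$. By (F1), $P(S'>\mathbb ES+C_0\rho)\le\exp(-C_0^2\rho^2/2r^2)$. For large $C_0$, the two bounds give (2). ∎

### Proofs of Theorems 2 and 3

We first show that a large overlap makes the next label informative about $S$.

**Lemma 4.** *Let $g$ be a standard normal variable that is jointly Gaussian with $Y$. Put $h(\alpha)=\operatorname{Cov}(Y(\alpha),g)$ and $s^2=\operatorname{Var}\mathbb E[S\mid g]$. If $W\le w$, then $\mathbb E|h(\hat\alpha)|\le4\sqrt{sw}$.*

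*Proof.* Enlarging the Hilbert space if necessary, write $g=\langle\theta,G\rangle$ with $|\theta|=1$.

The process $Y-hg$ is independent of $g$. Given this process, $S$ is a convex function of $g$, and $h(\alpha)$ is a subgradient for every maximiser $\alpha$. Hence $h$ is almost surely constant on the set of maximisers.

Let $f_j$ be the soft maximum of $Y$ over the first $j$ points of a dense sequence in $\mathcal A$, with $\beta=j$. Then $f_j(G)\to S$ in $L_2$. Its weights concentrate near the maximisers, so $\partial_\theta f_j(G)\to h(\hat\alpha)$ almost surely and boundedly.

The matrix $A=\nabla^2f_j\succeq0$ satisfies $|A\theta|^2\le(\operatorname{tr}A)\,\theta^\top A\theta$. We apply (F5) to $\partial_\theta f_j$, and then Cauchy-Schwarz, (5) and integration by parts. This gives

$$\mathbb E|\partial_\theta f_j|\le|\mathbb E[f_jg]|+\sqrt{\pi/2}\,\sqrt{w\,\mathbb E[f_j(g^2-1)]}.$$

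Let $j\to\infty$. We have $|\mathbb E[Sg]|\le s$ and $\mathbb E[S(g^2-1)]\le\sqrt2\,s$. Finally, $s\le3w$ by (F1) and (3), so $s\le\sqrt{3sw}$. The claim follows. ∎

**Lemma 5.** *Let $\Lambda>0$, and start a phase at scale $w$ from any dataset with $W\le w$. Put $N_w=Ce^{8\Lambda}(1+\tau/w)^4$. The length $J$ of the phase satisfies $\mathbb EJ\le N_w$, and $P(J>j\lceil eN_w\rceil)\le e^{-j}$ for every integer $j\ge1$.*

*Proof.* Given the current data, the sampled index $\alpha'$ is independent of $\mathbf z$. The conditional law of $\mathbf z$ given the whole history is therefore the usual GP posterior. The bound $W\le w$ holds throughout the phase.

Put $\nu=1+\tau/w$, and consider one round with $\alpha'$ fixed. Its two labels reveal $Y(\alpha')$ plus noise. This variable has standard deviation at most $(9w^2+2\tau^2)^{1/2}\le3w\nu$. Let $g$ be its standardisation. By (3) and Lemma 4,

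$$\mathbb E\big[\langle\hat v,v(\alpha')\rangle^2\mid\alpha'\big]\le9w^2\cdot3w\nu\cdot4\sqrt{s(\alpha')w}.$$

If the revealed variable is deterministic, the left side is zero and we set $s(\alpha')=0$.

Averaging over $\alpha'$ and using Jensen's inequality gives

$$\omega\le108\,w^{7/2}\nu\,\big(\mathbb E\,s(\alpha')^2\big)^{1/4}.$$

By the law of total variance, the round lowers $\operatorname{Var}(S\mid\mathcal D)$ in expectation by at least $\mathbb E\,s(\alpha')^2$. While $\omega>e^{-2\Lambda}w^4$, this is at least $w^2e^{-8\Lambda}(108\nu)^{-4}$. The variance starts at no more than $9w^2$, which proves the bound on $\mathbb EJ$.

That bound applies again from any dataset reached during the phase. By Markov's inequality, each block of $\lceil eN_w\rceil$ rounds fails to end the phase with conditional probability at most $1/e$. ∎

Put $k'=\lceil4k\rceil$. Apply Theorem 1 with $\rho/(8C_0)$ in place of $\rho$. If $C_1$ is large enough, every phase that starts with $W\le w$ ends with

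$$P(S\le\bar S-\rho w/8\mid\mathcal D)\le e^{-k'},\qquad P(S>\bar S+\rho w/8\mid\mathcal D)\le\epsilon.\tag{13}$$

Note also that $e^{8\Lambda}=k^{8C_1/\rho}\epsilon^{-8C_1/\rho^2}$.

**Proof of Theorem 2.** The phase ends almost surely by Lemma 5, and the second inequality in (13) makes the certificate valid. The first gives $\hat\delta\le S+\rho W_0/4$, except with probability $e^{-k'}$. Lemma 5 with $j=k'$ bounds the number of rounds, with the same exceptional probability. Finally, $2e^{-k'}\le e^{-k}$. ∎

**Proof of Theorem 3.** Here $S$ is a seminorm of $\mathbf z$. By symmetry of the centred posterior and the triangle inequality, $W(\mathcal D)\le\bar S(\mathcal D)$.

Write $w_l=2^{-l}\bar S_0$. If phase $l$ is reached, it starts with $W\le\bar S\le w_l$. So Lemma 5 and (13) apply to every phase, and the returned certificate is valid.

*Number of phases.* If phase $l$ ends without stopping the procedure, then $\bar S<w_l/2$, so $P(S\le w_l\mid\mathcal D)\ge1/2$. This event therefore has probability at most $2P(S\le w_l)$.

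We have $S\ge|Y(\alpha)|$ for every $\alpha$. Bounding the density of $Y(\alpha)$ at an index of largest variance, and also using (F1), we obtain for $l\ge1$

$$P(S\le w_l)\le\min\big\{w_l/\sqrt{\xi_0},\ \exp(-\bar S_0^2/8\xi_0)\big\}.$$

The first term tends to zero, so the procedure stops almost surely.

Take $l=3k'$. If $\bar S_0^2\ge8k'\xi_0$, the second term is at most $e^{-k'}$. Otherwise, the first is at most $8^{-k'}\sqrt{8k'}\le e^{-k'}$. Hence at most $3k'+1$ phases are run, except with probability $2e^{-k'}$.

*Length of the phases.* By Lemma 5, phase $l$ exceeds $k'\lceil eN_{w_l}\rceil$ rounds with probability at most $e^{-k'}$. Apply (F1) and (3) at the start of the phase. The probability that it is reached and that $S>6\sqrt{k'}\,w_l$ is also at most $e^{-k'}$. Outside these events, the total number of rounds is at most

$$C(k')^4e^{8\Lambda}(1+\tau/S)^4,$$

which has the stated form.

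*Accuracy.* At termination, $\bar S\ge w/2$. By (13), except with probability $e^{-k'}$ we have $S>\bar S-\rho w/8\ge w/4$. In that case $\hat\delta\le S+\rho w/4\le(1+\rho)S$.

The exceptional probabilities add up to at most $(6k'+5)e^{-k'}\le e^{-k}$. ∎

### Proof of Theorem 4

Use Example 2 with $M=2N$. After at most $N$ inputs are labelled, at least $N$ values remain independent and standard normal under the posterior. Since $\epsilon\le1/2$, a valid level $\hat\delta$ is at least the median of their maximum. Thus $\hat\delta\ge(1-o(1))\sqrt{2\ln N}$.

We also have $W_0=(1+o(1))\sqrt{2\ln N}$ and $1/(1+\rho)\ge1-\rho$. Hence there is a deterministic threshold $s_N=(1-\rho-o(1))\sqrt{2\ln N}$ with the following property: if all $2N$ values lie in $(-s_N,s_N)$, then a procedure that labels at most $N$ inputs misses the required accuracy in both problems.

This event has probability

$$\big(1-N^{-(1-\rho)^2+o(1)}\big)^{2N}=\exp\big(-N^{2\rho-\rho^2+o(1)}\big),$$

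which exceeds $\exp(-N^{2\rho})$ for large $N$. ∎

### Proof of Theorem 5

Rescale so that $\xi_0=1$. Every posterior then has $|v|\le1$ and $W\le\kappa$. We first show that, for $\Lambda\ge2$,

$$\omega\le e^{-2\Lambda}\quad\Longrightarrow\quad\operatorname{Var}S\le C\,\frac{\ln(\kappa\Lambda)}\Lambda.\tag{14}$$

The approximation in Lemma 4 shows that the Gaussian gradient of $S$ is $\hat v$. Let $\Pi_j$ be the orthogonal projection onto Gaussian polynomials of degree at most $j$. In the Hermite expansion of $\operatorname{Var}S$, the degree-$i$ part of the gradient has weight $1/(i+1)$. Hence

$$\operatorname{Var}S\le\mathbb E|\Pi_j\hat v|^2+\frac1{j+2}.$$

By (F2), partition $\mathcal A$ into at most $e^K$ cells of diameter at most $\Lambda^{-1/2}$, where $K=C\kappa^2\Lambda\ge2$. Let $\hat c$ be the cell of $\hat\alpha$, let $\pi_c=P(\hat c=c)$, and put $u=\mathbb E[\hat v\mid\hat c]$. Then $|u-\hat v|^2\le1/\Lambda$, and $\mathbb E\,uu^\top\preceq e^{-\Lambda}I$ by (3).

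For any square-integrable scalar $F$, Cauchy-Schwarz therefore gives

$$|\mathbb E[uF]|^2\le e^{-\Lambda}\,\mathbb E\big(\mathbb E[F\mid\hat c]\big)^2.$$

Sum this over an orthonormal basis of the range of $\Pi_j$. Then apply the dual form of (F6) with $r=2K$, followed by Hölder's inequality:

$$\mathbb E|\Pi_ju|^2\le e^{-\Lambda}\sum_{c:\,\pi_c>0}\frac{\|\Pi_j\mathbf 1_{\hat c=c}\|_2^2}{\pi_c}\le e^{-\Lambda}(2K)^j\sum_c\pi_c^{1-1/K}\le e^{1-\Lambda}(2K)^j.$$

With $j=\lfloor\Lambda/(2\ln(2K))\rfloor$ we obtain

$$\operatorname{Var}S\le2e^{1-\Lambda/2}+\frac2\Lambda+\frac{2\ln(2K)}\Lambda,$$

which proves (14).

If $N<\kappa^{64}$, the theorem follows from $\operatorname{Var}S\le1$. Otherwise, put $\Lambda=(\ln N)/16\ge2$, and let $J$ be the first round at which $\omega\le e^{-2\Lambda}$. Lemma 5, with scale $\kappa$ and parameter $\Lambda+2\ln\kappa$, gives

$$\mathbb EJ\le Ce^{8\Lambda}\kappa^{16}\le CN^{3/4}.$$

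The posterior variance of $S$ is a supermartingale bounded by one. Stopping it at $\min(J,N)$ and using (14), we conclude that

$$\mathbb E\big(S-\bar S(\mathcal D_N)\big)^2\le C\,\frac{\ln(\kappa\Lambda)}\Lambda+P(J>N)\le C\,\frac{\ln(\kappa\ln N)}{\ln N}.\qquad\blacksquare$$
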